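# Realizing Dependence in Bayesian Networks with Prespecified Domains

Claude

*Autonomous unpublished manuscript*

A Bayesian network is often required to display the independencies of a distribution exactly. When all its nodes are chance nodes, two values per variable always suffice to meet this requirement. This article asks when it can be met in networks with deterministic nodes, whose independencies are read by *D*-separation. For every fixed number $q\ge 2$ of values per variable, the question is shown to be complete for nondeterministic exponential time. It follows, without any unproven assumption, that no criterion verifiable in polynomial time characterizes either the networks that can be realized or those that cannot. The question remains NP-hard when the entire joint distribution fits in a table of polynomial size. Finally, the method is shown to determine the complexity of deciding whether a set of functional dependencies has an Armstrong relation over a bounded domain.

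## 1. INTRODUCTION

The builder of a Bayesian network makes three commitments before any number is assessed: which variables influence which (the links), which variables are functions of their parents (the deterministic nodes), and which values each variable may take (the domains). The resulting graph is then read in two directions. Separation is taken to mean independence, and connection is taken to mean dependence. The second reading underlies the methods that recover structure from data [13]. It is natural to demand that the three commitments be consistent with it, namely, that some choice of tables produce exactly the independencies that the graph displays.

Formally, a *network* is a directed acyclic graph (dag) $D$ on a set $U$ of $n$ nodes, each marked as a *chance* node or a *deterministic* node. A *realization* of $D$ is a distribution over finite domains of the form

$$P(a_1,\ldots,a_n)=\prod_{i=1}^n P(a_i\mid \pi(a_i)), \tag{1}$$

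where $\pi$ denotes parents and the table of each deterministic node specifies a function of its parents. Geiger, Verma, and Pearl [4] proved that the independencies common to all realizations are those identified by *D*-separation, and they gave a linear time algorithm for it. They also remarked that their completeness theorem survives when the domains are prespecified. This remark suggests two problems. Given a network and its domains, determine (1) whether each displayed dependency occurs in some realization, and (2) whether all of them occur in the same realization.

The answer to the first problem is always positive [4]. The answer to the second is always positive if there are no deterministic nodes [10]. To our knowledge, the second problem has not been examined for the networks that *D*-separation was designed to handle. Our main result is that it is NEXP-complete, for two-valued variables and for every larger fixed domain. Thus, although the dependencies can be identified in linear time and each can be produced by coins and parities, no polynomial time algorithm decides whether they can be produced together.

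Section 2 defines perfect realizations and reviews what is known about them. Section 3 reduces their existence, for one class of networks, to a combinatorial condition on the functions. Section 4 contains the main construction. Section 5 supplies a matching algorithm, states the main theorem, and derives the results on small tables and on data bases.

## 2. PERFECT REALIZATIONS

We follow the notation of [4]. For disjoint sets of variables $X$, $Z$, and $Y$, the statement $I(X,Z,Y)_P$ says that $X$ and $Y$ are conditionally independent given $Z$ in $P$. The set of all such triplets $(X,Z,Y)$ is denoted by $M_P$.

**Definition** [4]. A node is *determined* by $Z$ if it belongs to $Z$, or if it is deterministic and all its parents are determined by $Z$. A trail is *active* given $Z$ if each head-to-head node on it is in $Z$ or has a descendant in $Z$, and none of its other nodes, endpoints included, is determined by $Z$. The set $Z$ *D-separates* $X$ from $Y$ if no active trail joins them. The set of all such triplets $(X,Z,Y)$ is denoted by $M_D$.

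This is the form of the criterion given in Lemma 4 of [4].

**Definition.** A realization $P$ of $D$ is *perfect* if $M_P=M_D$. It is *$q$-valued* if every domain is $\{0,\ldots,q-1\}$; a variable need not take all these values. A network is *$q$-realizable* if it has a perfect $q$-valued realization.

Three known theorems form the background of the problem. Only the first is used in our proofs.

**Theorem 1 (soundness)** [4, Theorem 7]. Every realization $P$ of $D$ satisfies $M_D\subseteq M_P$.

**Theorem 2 (completeness)** [4, proof of Theorem 10]. Every triplet outside $M_D$ is violated by some two-valued realization of $D$.

**Theorem 3 (strong completeness)** [10]. A network without deterministic nodes is $q$-realizable for every $q\ge2$.

Theorem 3 is extended to general sample spaces in [2]. If the domains are unrestricted, every network has a perfect realization: following [3], take the direct product of the distributions supplied by Theorem 2.

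Small domains are another matter. Let a patient's temperature $\alpha$ have two children, the deterministic node "fever" ($\beta$) and the chance node "headache" ($\gamma$). If $\alpha$ has two values, then $\beta$ is either constant or equivalent to $\alpha$. Hence $I(\alpha,\emptyset,\beta)_P$ or $I(\alpha,\beta,\gamma)_P$ holds, and neither is displayed. A third value of $\alpha$ removes the difficulty.

The next lemma, which repeats the polynomial argument of [10,13], shows that the obstacle always lies in the choice of the functions.

**Lemma 4.** Fix the domains and the functions of the deterministic nodes. Suppose that each triplet $(\alpha,Z,\beta)\notin M_D$ is violated by some realization with these functions. Then almost every choice of tables for the chance nodes yields a perfect realization.

*Proof.* The statement $I(\alpha,Z,\beta)_P$ holds iff

$$P(a,b,z)P(z)-P(a,z)P(b,z) \tag{2}$$

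vanishes for all values $a,b,z$ of $\alpha,\beta,Z$. These expressions are polynomials in the free entries of the chance tables. By assumption, each triplet $(\alpha,Z,\beta)\notin M_D$ has a nonzero polynomial, so almost every choice violates all these triplets at once. If $(X,Z,Y)\notin M_D$, then $(\alpha,Z,\beta)\notin M_D$ for some $\alpha\in X$ and $\beta\in Y$, and so $(X,Z,Y)$ is violated too. Theorem 1 gives the other inclusion. ■

## 3. SATURATED NETWORKS

We now restrict attention to networks in which every independency is due to the deterministic nodes.

**Definition.** A network is *saturated* if every two chance nodes are adjacent and no chance node has a deterministic parent. Once the functions are chosen, each assignment to the chance nodes extends to a unique assignment to $U$, called a *row*. The *difference set* of two rows is the set of nodes on which they differ.

Since the chance nodes of a saturated network form a complete dag, every distribution on its rows is a realization.

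**Definition.** A *spread* is a set $S$ of nodes such that each deterministic node of $S$ has a parent in $S$. A *fork* is a spread that is minimal among the spreads containing two given distinct nodes, called its *terminals*.

We shall use four simple observations.

(O1) Every difference set is a spread, because a function cannot change unless an argument changes.

(O2) The nodes not determined by $Z$ form the largest spread disjoint from $Z$. They form a spread by definition. Conversely, the earliest determined node of a spread disjoint from $Z$ would be a deterministic node with an undetermined parent, which is impossible.

(O3) Let $S$ be a fork. Choose for each deterministic node of $S$ any one parent in $S$, and call it the *predecessor*. Following predecessors back from the terminals gives two directed paths, each starting at its only chance node. Their union is a spread and therefore equals $S$, however the predecessors were chosen.

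(O4) Let $S$ be a spread of at least two nodes in which each deterministic node has exactly one parent. If at most two nodes of $S$ have no deterministic child in $S$, then $S$ is a fork. Indeed, a spread inside $S$ that contains these nodes must contain all of $S$.

**Lemma 5.** In a saturated network, distinct nodes $\alpha,\beta\notin Z$ are *D*-separated by $Z$ iff one of them is determined by $Z$.

*Proof.* A determined node is not an endpoint of any active trail. If neither node is determined, (O2) gives directed paths of undetermined nodes from chance nodes to $\alpha$ and to $\beta$. If these paths meet, cut both at their last common node. Otherwise, join them by the link between their first nodes. The resulting trail has no head-to-head node and no determined node, so it is active. ■

The following criterion is an analogue of the description of Armstrong relations by agree sets, due to Beeri, Dowd, Fagin, and Statman [1].

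**Theorem 6 (fork criterion).** A saturated network is $q$-realizable iff functions over $\{0,\ldots,q-1\}$ can be chosen so that every fork is a difference set.

*Proof.* Let $P$ be perfect, let $S$ be a fork with terminals $\alpha,\beta$, and put $Z=U-S$. By (O2) and Lemma 5, $\alpha$ and $\beta$ are dependent given $Z$. Hence, among the rows with some one value of $Z$, neither $\alpha$ nor $\beta$ is constant. Two of these rows differ on both nodes: take two that differ on $\alpha$, and if they agree on $\beta$, pair a row having another value of $\beta$ with one of the two from which it differs on $\alpha$. Their difference set is a spread inside $S$ that contains both terminals, so it equals $S$.

Conversely, suppose that every fork is a difference set, and let $(\alpha,Z,\beta)\notin M_D$. By Lemma 5 and (O2), some fork with terminals $\alpha,\beta$ is disjoint from $Z$. Give probability $1/2$ to each of two rows that have this difference set. The resulting realization violates $I(\alpha,Z,\beta)$, and Lemma 4 applies. ■

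## 4. THE HARDNESS OF REALIZATION

Theorem 6 makes the values of the chance nodes a scarce resource. When a two-valued chance node is flipped, each setting of the other chance nodes produces only one difference set, and the forks must compete for these settings.

Our network contains two parts, $A$ and $B$, each governed by its own chance nodes. These have enough settings to serve every fork within the part once, with a surplus of exactly $s$. Certain pairs of paths, one through $A$ and one through $B$, have so many continuations that one of the two paths must be served twice. Distributing the surplus is then a covering problem in an exponentially large bipartite graph.

The integer $q\ge2$ is fixed throughout. We first define the covering problem.

**Definition.** A *ladder* consists of a layer of $w$ nodes followed by $k$ layers of two nodes. A *label* is a set with one node from each layer. A *pattern* is either the empty set or a set with one or two nodes in some layer, exactly one in each earlier layer, and none in later layers.

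There are $w2^k$ labels, and the number of patterns, labels included, is

$$J=1+w(w+1)/2+3w(2^k-1).$$

Given $k$, let $K$ be the least integer with $q^K\ge 30\cdot2^k$, and put

$$w=\lfloor q^K/(3\cdot 2^k)\rfloor-1,\qquad s=q^K-J.$$

Then $9\le w<10q$ and $3\cdot2^k\le q^K-3w2^k<6\cdot 2^k$. We always take $k$ larger than a constant depending on $q$, so that

$$2^{k+1}\le s<6\cdot2^k\qquad\text{and}\qquad 4K^2(w+2k+1)^2<q^{K-2}. \tag{3}$$

**Definition.** Let $A$ and $B$ be two disjoint ladders with these parameters. A *box* is specified by a set of *forbidden* nodes of $A\cup B$. It consists of the pairs $(x,y)$, where $x$ is a label of $A$ and $y$ is a label of $B$, that use no forbidden node. A *test* is a nonempty list of pairwise disjoint boxes, and a pair *passes* the test if it lies in one of them.

**Definition.** An *instance* consists of the ladders $A,B$ and a nonempty list of tests. Let $\Phi$ be the set of pairs of labels that pass all the tests. A *cover* consists of a set $V_A$ of at most $s$ labels of $A$ and a set $V_B$ of at most $s$ labels of $B$, such that each $(x,y)\in\Phi$ has $x\in V_A$ or $y\in V_B$.

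We use the following result [6,11]: given a Boolean circuit that computes the adjacency relation of a graph on $\{0,1\}^\ell$, it is NEXP-complete to decide whether the graph is 3-colorable. The next proof adapts the reduction from cliques to bipartite covers with two budgets, due to Kuo and Fuchs [7]. All reductions are polynomial time many-one reductions.

**Lemma 7.** Deciding whether an instance has a cover is NEXP-hard.

*Proof.* Let the graph have $N=2^\ell$ vertices. An *item* is a string of $\ell+2$ bits naming a vertex and one of four colors. An ordered pair of items is *compatible* if neither uses the fourth color and one of the following holds: the items are equal, they name distinct nonadjacent vertices, or they name distinct vertices with different colors. The graph is 3-colorable iff there are $N$ items all of whose $N^2$ ordered pairs are compatible.

Build a circuit for compatibility with $g$ gates of fan-in at most two, and put $k=2(\ell+2)+g$, adding dummy gates if (3) requires it. Write a label as a digit in $\{0,\ldots,w-1\}$ followed by $k$ bits, and order the labels lexicographically. We distinguish three kinds of labels.

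- Each item is *represented* by the label of $A$ that consists of the digit 0, the item, and zeros.
- A label of $B$ is a *record* if it consists of the digit 0, an ordered pair of items, and the correct values of the $g$ gates on that pair. There are $16N^2\le2^k$ records.
- The last $s-N$ labels of $A$ and the last $s-15N^2$ labels of $B$ are *forced*. By (3) and $w\ge9$, these numbers are positive and no forced label has the digit 0.

Let $(x,y)\in\Phi$ iff $x$ is forced, or $y$ is forced, or $y$ is the record of an incompatible pair, or $y$ is a record and $x$ represents one of its two items.

Given $N$ mutually compatible items, let $V_A$ consist of their labels and the forced labels of $A$. Let $V_B$ consist of the forced labels of $B$ and all records except the $N^2$ formed from these items. This is a cover.

Conversely, consider a cover. Since $s<w2^k$, it contains every label that is paired in $\Phi$ with all labels of the other ladder. It therefore contains the forced labels and the records of incompatible pairs. Thus $V_A$ represents at most $N$ items, and at least $N^2$ records lie outside $V_B$. Each of those records is compatible and has both its items represented in $V_A$. Hence there are exactly $N$ such items, and all their pairs are compatible.

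It remains to express $\Phi$ by tests. Call a nonempty set of nodes a *clause*, satisfied by $(x,y)$ when it meets $x\cup y$. The conditions that $y$ is a record, that its output bit reports incompatibility, and that $x$ represents its first (or second) item are each conjunctions of $O(k)$ clauses. So is a lexicographic condition $x\ge\theta$: for each position, require that $x$ differ from $\theta$ at an earlier position or be at least $\theta$ at this one. The definition of $\Phi$ combines a fixed number of these conditions by "and" and "or." By distributivity, it is a conjunction of polynomially many clauses. Finally, a clause $\{\nu_1,\ldots,\nu_r\}$ is equivalent to the test whose $i$-th box forbids $\nu_1,\ldots,\nu_{i-1}$ and all nodes of the layer of $\nu_i$ other than $\nu_i$. ■

Next we construct a network $D$ from an instance. It depends on integers $d$, $m$, and $W$, which are fixed below. It has three sets of chance nodes $R_A$, $R_B$, and $R_C$, called *registers*, of sizes $K$, $K$, and $m$. All other nodes are arranged in a single sequence of layers, and each node is a parent of every node in the next layer. The table lists the layers in order, together with the additional parents of the deterministic nodes.

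| Part | Layers | Additional parents |
|---|---|---|
| First chain | single nodes $\gamma_1,\ldots,\gamma_{q-1}$ | none |
| Ladder $A$ | as in the instance | $R_A$ |
| Second chain | single nodes $\delta_1,\ldots,\delta_{q-1}$ | all registers, for $\delta_1$ only |
| Ladder $B$ | as in the instance | $R_B$ |
| Amplifier | $d$ layers of two nodes | all registers |
| Test layers | a layer for each test, with a node for each box | all registers, and the nodes that the box forbids |
| Final layer | $W$ nodes | all registers |

The node $\gamma_1$ is a chance node, and all other nodes in the layers are deterministic. The chance nodes are joined into a complete dag, so $D$ is saturated. We write $\gamma=\gamma_{q-1}$ and $\delta=\delta_{q-1}$, and we let $C$ be the union of the last three parts. The chains serve to force $\gamma$ and $\delta$ to be two-valued; for $q=2$ each chain is a single node.

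Let the tests have $h_1,h_2,\ldots$ boxes, and put

$$H=\sum_j h_j,\qquad \Pi=\prod_j(h_j+1)^2,\qquad W_0=100(H^2+1)^2 .$$

Given $d$, let $T=q^m$ be the least power of $q$ with $T\ge2^d\binom{W_0}{2}$. Let $W$ be the least integer for which $\mu=2^d\binom W2$ exceeds $T$. Then $400\le W_0<W\le qW_0$, and since $W/(W-2)\le1.01$,

$$T<\mu\le1.01\,T. \tag{4}$$

Choose $d$ to be the least integer such that

$$2^d\ge25q^2\Pi\qquad\text{and}\qquad 2^d>2q^2n^5, \tag{5}$$

where $n$ is the resulting number of nodes. As $n=O(k+d+W_0)$, we have $d=O(\log\Pi+\log k+\log H)$. Since $\log_2\Pi\le 2H$, the network can be constructed in polynomial time.

**Definition.** A *context* is a triple $(a,b,t)$ of values of the registers $R_A,R_B,R_C$. A fork is *pure* if it contains no register node, and *mixed* otherwise.

The next two lemmas describe and count the forks of $D$.

**Lemma 8.** Every fork $S$ has the following properties.

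(a) It has at most two chance nodes and at most two nodes in each layer. If it has two nodes in a layer, it has none in the next.

(b) If $S$ avoids $R_A$, then $S\cap A$ is a pattern, which is empty unless $\gamma\in S$. If $S$ meets $R_A$, then $|S\cap A|\le2$. The same holds for $R_B$, $B$, and $\delta$.

(c) If $S$ is mixed, then $|S\cap C|\le2$.

*Proof.* The first sentence of (a) follows from (O3). Suppose that $S$ has two nodes $\nu,\nu'$ in a layer and a node $\xi$ in the next. The nodes $\nu$ and $\nu'$ lie on different paths of (O3). Say that $\xi$ lies on the path through $\nu$. Then its predecessor is $\nu$, and it is not on the other path. Changing the predecessor of $\xi$ to $\nu'$ leaves $\nu$ on neither path, contrary to (O3).

If $S$ avoids $R_A$, each node of $S\cap A$ needs a parent from the preceding layer, and the first claim of (b) follows from (a). For the other claims, observe that a nonterminal node of a fork must be the only parent in $S$ of some deterministic node of $S$, since otherwise it could be removed. Every child of a node of $A$ is also a child of each node of $R_A$. So if $S$ meets $R_A$, then $S\cap A$ contains only terminals. The same argument applies to $B$ with $R_B$, and to $C$ with any register. ■

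**Lemma 9.** Let $x$ and $y$ be patterns of $A$ and $B$, and consider the pure forks $S$ with $S\cap A=x$ and $S\cap B=y$. If $(x,y)\notin\Phi$, there are at most $\mu/5$ of them. If $(x,y)\in\Phi$, there are at least $\mu$ and at most $6\mu/5$.

*Proof.* A fork that avoids the amplifier is specified by an initial segment of each chain, at most two nodes of each test layer, and at most two nodes of the final layer. By (5), the number of these is at most

$$q^2\Pi(W+1)^2\le 0.04\cdot 2^d(W+1)^2\le\mu/10 .$$

Now suppose that $S$ meets the amplifier. Up to the end of the amplifier, a node of a pure fork can have parents in $S$ only in the preceding layer. By Lemma 8(a), $S$ has exactly one node in each layer before the amplifier, so $x$ and $y$ are labels. For the same reason, there are fewer than $3\cdot2^d$ possibilities for the part of $S$ in the amplifier.

Call a test node *exposed* if it has a parent in $x\cup y$, that is, if $(x,y)$ is outside its box. A test layer has exactly one unexposed node if $(x,y)$ passes the test, and none otherwise. In (O3), give each exposed node of $S$ a predecessor in $x\cup y$. On either path, the test nodes then occupy consecutive layers, and only the first of them can be exposed. They are therefore specified by the first and the last of them, which leaves at most $H^2+1$ possibilities for each path.

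*Case 1: $S$ has at most one node in the final layer.* The number of such forks is at most

$$3\cdot2^d(H^2+1)^2(W+1)\le0.03\cdot2^dW(W+1)\le\mu/10 .$$

*Case 2: $S$ has two nodes in the final layer.* These are the terminals. Giving them the same predecessor shows that $S$ consists of a single path and one further node of the final layer. This path meets the amplifier, so it contains no exposed node. Hence $(x,y)\in\Phi$, and $S$ consists of the two chains, $x$, $y$, one node from each layer of the amplifier, all the unexposed test nodes, and two nodes of the final layer. Conversely, if $(x,y)\in\Phi$, there are exactly $\mu$ sets of this form, and each is a fork by (O4). ■

We can now compare realizations with covers.

**Lemma 10.** If $D$ is $q$-realizable, then the instance has a cover.

*Proof.* Choose functions as in Theorem 6, and fix a node $\kappa\in R_C$. By (O4), the sets

$$\{\kappa,\gamma_1,\ldots,\gamma_i\}\quad\text{and}\quad\{\kappa,\delta_1,\ldots,\delta_i\},\qquad 1\le i\le q-1, \tag{6}$$

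are forks. Thus, for $i<q-1$, two rows differ on $\gamma_i$ and agree on $\gamma_{i+1}$. Since $\gamma_{i+1}$ is a function of $\gamma_i$ alone, it takes fewer values than $\gamma_i$. So $\gamma$ takes at most two values, and it takes exactly two because it belongs to a fork. The same holds for $\delta$.

The values in $A$ are functions of $\gamma$ and the value $a$ of $R_A$. Let $x(a)$ be the set of nodes of $A$ that change when $\gamma$ changes and $a$ is held fixed. Define $y(b)\subseteq B$ in the same way from $\delta$ and the value $b$ of $R_B$.

Every pattern $x$ equals $x(a)$ for some $a$. For $x\ne\emptyset$, this follows from the fork $\{\gamma_1,\ldots,\gamma_{q-1}\}\cup x$, and for $x=\emptyset$ it follows from (6). Likewise, the forks $\{\kappa,\delta_1,\ldots,\delta_{q-1}\}\cup y$ show that every pattern $y$ equals some $y(b)$. Let $V_A$ consist of the labels that equal $x(a)$ for at least two values of $a$, and define $V_B$ similarly. Each set has at most $q^K-J=s$ members.

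Let $(x,y)\in\Phi$. By Lemma 9, at least $\mu$ pure forks meet the ladders in $x$ and $y$, and all of them contain $\gamma$ and $\delta$. Each is the difference set of two rows that differ on $\gamma$ and share a context $(a,b,t)$ with $x(a)=x$ and $y(b)=y$. A context yields only one such difference set, since the whole first chain changes and all later nodes are functions of $\gamma$ and the context. If $x\notin V_A$ and $y\notin V_B$, only $T$ contexts are available, contradicting (4). ■

**Lemma 11.** If the instance has a cover, then $D$ is $q$-realizable.

*Proof.* Let $(V_A,V_B)$ be a cover. We define functions that make every fork a difference set, and apply Theorem 6. For a fork $S$, let $i$ and $j$ denote the numbers of its nodes in the first and second chains. These nodes form initial segments of the chains.

*The chains.* Let each node of a chain, after the first, take the value $\max(z-1,0)$, where $z$ is the value of its parent. Changing the first node from 0 to $i$ then changes exactly the first $i$ nodes. The last node is 1 when the first is $q-1$, and is 0 otherwise.

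*The ladders.* Since $J+|V_A|\le q^K$, we can map the values $a$ of $R_A$ onto the patterns of $A$ so that each label in $V_A$ is used at least twice. Call the map $x(a)$. The nodes of $A$ take the values 0 and 1. The set of those with value 1 is

$$u(a)\ \text{ if }\gamma=0,\qquad u(a)\,\triangle\,x(a)\ \text{ if }\gamma=1,$$

where $\triangle$ denotes symmetric difference and the sets $u(a)\subseteq A$ are chosen below. For any such sets, each node is a function of its parents: given $a$, a node outside $x(a)$ is constant, and a node in $x(a)$ copies or negates a parent in $x(a)\cup\{\gamma\}$. The ladder $B$ is treated in the same way, with $V_B$, $\delta$, a map $y(b)$, and sets $v(b)$.

*Reserved values.* Let $S$ be a mixed fork, and let $G$ be its set of register nodes. We associate with $S$ the following *requests*.

- To $R_C$, the request $(G,\ j,\ S\cap C)$.
- To $R_A$, if $G$ meets it, the request consisting of $G\cap R_A$, $S\cap A$, and whether $\gamma\in S$.
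- To $R_B$, if $G$ meets it, the request consisting of $G\cap R_B$, $S\cap B$, and whether $\delta\in S$.

By Lemma 8, there are at most $n^5$ distinct requests to $R_C$, and at most $2K^2(w+2k+1)^2$ to each of the other registers.

For each distinct request we reserve a pair $(z,z')$ of values of its register. On the nodes of $G$ in that register, $z$ is 0 and $z'$ is 1, and elsewhere they agree. Thus $z=z'$ if $G$ avoids the register. These pairs can be chosen greedily so that different requests share no value. Indeed, a register of size $r$ offers at least $q^{r-2}$ disjoint candidates for each request, while by (3) and (5) all its requests together use fewer than $q^{r-2}$ values. In particular, fewer than $T/4$ values of $R_C$ are reserved.

If $(a,a')$ is reserved for the request of $S$ to $R_A$, put

$$u(a')=S\cap A\ \text{ if }\gamma\notin S,\qquad u(a')=(S\cap A)\,\triangle\,x(a')\ \text{ if }\gamma\in S.$$

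This depends only on the request. Put $u=\emptyset$ on all other values of $R_A$, and define $v$ similarly.

For each request $(G,j,S\cap C)$ to $R_C$, fix a node $\kappa\in G$. In every context whose third entry is reserved for this request, define $\delta_1$ and the nodes of $C$ as follows. If $\kappa=0$, they are all 0. Otherwise $\delta_1=j$, the nodes of $S\cap C$ are 1, and the remaining nodes of $C$ are 0. This is permitted because all register nodes are parents of these nodes.

*Mixed forks.* Let $S$ be mixed, and let $(t,t')$ be the pair reserved for its request to $R_C$. If $S$ meets $R_A$, let $(a,a')$ be the pair reserved for its request there. Otherwise $S\cap A$ is a pattern by Lemma 8(b), and we take $a=a'$ with $x(a)=S\cap A$. Choose $(b,b')$ in the same way.

Compare the row having $\gamma_1=0$ and context $(a,b,t)$ with the row having $\gamma_1=i$ and context $(a',b',t')$. By construction, their difference set agrees with $S$ on the registers, on both chains, and on $C$. Moreover, $\gamma$ is 0 in the first row, and it is 1 in the second exactly when $\gamma\in S$.

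If $S$ meets $R_A$, the nodes of $A$ with value 1 form the empty set in the first row and $S\cap A$ in the second. If $S$ avoids $R_A$, the rows differ within $A$ on $x(a)$ when $\gamma\in S$, and nowhere otherwise. By Lemma 8(b), this is again $S\cap A$. The same argument applies to $B$ and $\delta$. Hence the difference set is $S$.

*Pure forks.* For any patterns $x$ and $y$, at least $3T/4$ contexts have $x(a)=x$, $y(b)=y$, and $t$ unreserved. If $(x,y)\in\Phi$, the cover guarantees at least $3T/2$. By (4), these numbers exceed $\mu/5$ and $6\mu/5$, respectively. Lemmas 8(b) and 9 therefore allow us to assign to each pure fork $S$ a context of its own, with $x(a)=S\cap A$, $y(b)=S\cap B$, and $t$ unreserved.

In that context, let $\delta_1=j\gamma$, let the nodes of $S\cap C$ equal $\gamma$, and let the other nodes of $C$ be 0. We check that these are functions of the parents. If $S$ meets $B$, then $j=q-1$, and so $\delta=\gamma$. Thus every node of $S$ in $A\cup B\cup C$ equals $\gamma$ or $1-\gamma$ in this context. Each node of $S\cap(C\cup\{\delta_1\})$ has such a node as a parent and can recover $\gamma$ from it.

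The two rows with this context and with $\gamma_1=0$ and $\gamma_1=i$ differ exactly on $S$. This includes the case $i<q-1$, in which $S$ lies within the first chain and $\gamma$ does not change. In all remaining contexts, let $\delta_1$ and the nodes of $C$ be 0. ■

## 5. A MATCHING ALGORITHM AND ITS CONSEQUENCES

Lemma 4 removes the need to search for numerical parameters. It yields the following nondeterministic algorithm, which applies to all networks, saturated or not.

**Algorithm 1**

**Input:** A network $D$ and a domain size for each node, written in binary.

**Output:** Acceptance on some branch iff $D$ has a perfect realization over these domains.

(i) Guess a function for each deterministic node.

(ii) List the triplets $(\alpha,Z,\beta)\notin M_D$, using the algorithm of [4].

(iii) For each listed triplet, expand the polynomials (2) in the free entries of the chance tables.

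(iv) Accept iff each listed triplet has a nonzero polynomial.

**Theorem 12 (complexity).** For every fixed $q\ge2$, deciding whether a network is $q$-realizable is NEXP-complete. The same holds for saturated networks, and when the domain sizes are part of the input.

*Proof.* Hardness follows from Lemmas 7, 10, and 11. Algorithm 1 is correct by Lemma 4, since the free entries range over a full-dimensional polytope. Let $Q$ be the product of the domain sizes, which is at most exponential in the length of the input. Each guessed table has at most $Q$ entries. Each product (1) expands into at most $Q$ monomials, so each polynomial (2) expands into at most $2Q^4$. There are at most $n^22^nQ$ such polynomials. ■

**Corollary 13.** For every $q\ge2$, the class of $q$-realizable networks belongs neither to NP nor to coNP.

*Proof.* Membership in NP would give NEXP = NP, contrary to the nondeterministic time hierarchy theorem [12]. Membership in coNP would give NEXP $\subseteq$ coNP $\subseteq$ EXP $\subseteq$ NEXP. Then NEXP would equal coNP and be closed under complement, so again NEXP = NP. ■

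In particular, the networks that are not realizable cannot be characterized by any family of forbidden subgraphs, finite or infinite, whose members are recognizable in polynomial time.

The tables in Section 4 are exponentially large. The next theorem shows that the problem is hard even when all the rows can be listed. Its proof uses the one-terminal version of a fork.

**Definition.** A *route* is a spread that is minimal among those containing one given node, called its *end*.

The argument of (O3) shows that the routes are exactly the chordless directed paths that start at a chance node and continue through deterministic nodes. A route with two or more nodes is a fork. Every fork is the union of two routes that end at its terminals.

**Theorem 14 (small tables).** For every fixed $q\ge2$, deciding $q$-realizability is NP-complete for saturated networks that have no more rows than nodes.

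*Proof.* By Theorem 6, a realizable network of this kind has at most $n^2+n$ routes. Initial segments of routes are routes, so depth-first search either lists them all or exceeds this bound in polynomial time. In the latter case, reject. Otherwise, guess the table of rows and check that each deterministic node is a function of its parents. Then check, for every two routes with distinct ends, that some difference set lies in their union and contains both ends. This condition is equivalent to that of Theorem 6, so the problem is in NP.

For hardness, start from 3-colorability of an explicitly given graph, padded with isolated vertices so that its size $N$ is a sufficiently large power of two. Define $\Phi$ as in Lemma 7, but with no gate bits. Then $2^k=16N^2$, and $\Phi$ can be expressed by a single test with one box for each of its pairs. Consequently $H$, $\Pi$, $2^d$, and $T$ are polynomial in $N$, and so is the number $q^{2K+1}T$ of rows. Lemmas 10 and 11 apply as before. Finally, add isolated deterministic nodes until the rows no longer outnumber the nodes. These nodes belong to no spread and do not affect the answer. ■

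The construction also applies to data bases. An *Armstrong relation* for a set of functional dependencies is a relation that satisfies exactly the functional dependencies implied by that set. Such relations always exist, but they may need many distinct entries [1], and their existence over bounded domains has been studied for particular families of keys [5].

**Corollary 15 (Armstrong relations).** For every fixed $q\ge2$, deciding whether a set of functional dependencies has an Armstrong relation with entries in $\{0,\ldots,q-1\}$ is NEXP-complete.

*Proof.* For membership, guess a relation of at most $q^n$ tuples on the $n$ attributes and check every functional dependency.

For hardness, associate with a saturated network the dependencies $\pi(\alpha)\to\alpha$ of its deterministic nodes. They imply $Z\to\alpha$ exactly when $Z$ determines $\alpha$. A relation satisfying them is a set of rows for some choice of functions, and adding the remaining rows preserves all violations of other dependencies. By (O1) and (O2), an Armstrong relation therefore exists iff the functions can be chosen so that every route is a difference set.

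Repeat Section 4 with routes in place of forks, making three changes.

1. Admit only patterns with at most one node in each layer, so that $J=1+w(2^{k+1}-1)$, and take $w=\lfloor q^K/2^{k+1}\rfloor-1$. Then $14\le w<15q$, and (3) still holds for large $k$.
2. Replace $\binom{W_0}2$ and $\binom W2$ by $W_0$ and $W$, so that $\mu=2^dW$. Then (4) still holds.
3. In the first set of (6), omit $\kappa$.

Lemmas 7 and 8 remain valid. In Lemma 9, at most $q^2\Pi(W+1)\le\mu/10$ routes avoid the amplifier, and at most $3\cdot2^d(H^2+1)\le\mu/10$ meet it but avoid the final layer. A route that meets both contains no exposed node. There are thus $\mu$ such routes if $(x,y)\in\Phi$, and none otherwise. All the sets used in Lemma 10 are now routes, and Lemma 11 uses only the properties in Lemmas 8 and 9. Both proofs therefore apply. ■

The closest earlier hardness results concern arbitrary lists of independence statements. Li [8] proved that their implication problem is undecidable. Makowski [9] proved that it is co-NEXP-hard when the domains are bounded, even for binary variables. In those constructions the computation is carried by the independencies that are imposed. Here the imposed independencies come from a single network, and their consequences can be decided in linear time over any prespecified domains [4]. The difficulty comes from requiring all the remaining statements to fail together.

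Our construction uses deterministic nodes with many parents. If the number of their parents is bounded, the functions have short descriptions, and Theorem 6 places the problem for saturated networks in the polynomial hierarchy. We have not determined its exact complexity in that case.
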